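# Optimal Rates and Optimal Nonlinearities for Streaming SGD Under Partly Symmetric Heavy-tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear stochastic gradient descent (SGD) tolerates arbitrarily heavy tails when the gradient noise is exactly symmetric. We determine what is possible when only the heavy part of the noise is symmetric. Our noise is the sum of a symmetric term with tail index $\alpha\in[0,2)$ and an independent, possibly skewed, zero-mean term with a finite moment of order $\eta>1$. The case $\alpha=0$ allows arbitrary tails. The noise law is unknown and may change in every round, and each round supplies $k$ gradients. For smooth strongly convex costs, we prove that the minimax optimality gap after $t$ rounds, at confidence $1-\beta$, is of order $(\log(1/\beta)/t)^{2r}$, where

$$r=\frac{\kappa}{2\kappa+2-\alpha},\qquad \kappa=\min\{\eta-1,\ k(2+\alpha)\}.$$

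The lower bound holds for all algorithms. It is attained by SGD with an explicit trigonometric nonlinearity that keeps nothing from earlier rounds. For scalar convex costs, $r$ is the exact exponent of the best odd nonlinearity even on an i.i.d. stream. Clipping is polynomially suboptimal on these costs whenever $\eta>1+\alpha$, however it is tuned. For example, with a light-tailed skewed term and an integrable symmetric term, the optimal exponent is $3/7$ with one gradient and $3k/(6k+1)$ with $k$ gradients, while clipped SGD cannot exceed $1/3$. We also give high-probability rates for non-convex costs.

## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d}\ f(\mathbf x)=\mathbb E_\upsilon[\ell(\mathbf x;\upsilon)],\tag{1}$$

where noisy gradients arrive in a stream and are discarded after use. If the noise has only a moment of order $\eta\in(1,2]$, the optimal convergence exponents vanish as $\eta\to1$. Armacki et al. (2023) showed that symmetry prevents this collapse. For i.i.d. symmetric noise, they proved high-probability bounds with non-vanishing exponents for SGD with a general bounded nonlinearity. By comparing these upper bounds and by simulation, they also argued that clipping need not be the best nonlinearity.

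Exact symmetry is a demanding assumption, because the gradient at a random data point is usually skewed. Even if the heavy tails come from a symmetric source, such as channel interference (Yang et al., 2021), the total noise is not symmetric. This raises three questions:

1. How much of the benefit of symmetry survives a skewed component?
2. Which nonlinearity is optimal?
3. What is lost by refusing to store gradients?

We answer them in terms of the two numbers

$$\kappa=\min\{\eta-1,\ k(2+\alpha)\},\qquad r=\frac{\kappa}{2\kappa+2-\alpha}.\tag{2}$$

Here $\eta$ is the moment order of the skewed component, $\alpha$ is the tail index of the symmetric component, and $k$ is the number of gradients per update.

*Table 1. High-probability rates for smooth strongly convex costs. Upper-case $T$ denotes a preset total number of gradients.*

| Work | Noise | Gradients per update | Rate |
|---|---|---|---|
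| Sadiev et al. (2023) | moment of order $\eta\in(1,2]$ | 1 | $\widetilde{\mathcal O}(T^{-2(\eta-1)/\eta})$ |
| Armacki et al. (2023), last iterate | i.i.d., symmetric | 1 | $\mathcal O(t^{-\zeta})$, problem-dependent $\zeta$ |
| Puchkin et al. (2024) | symmetric, power tails | constant | $\widetilde{\mathcal O}(T^{-1})$ |
| Puchkin et al. (2024) | density with light antisymmetric part | growing | $\widetilde{\mathcal O}(T^{-1/2})$ |
| This paper | symmetric plus skewed, changing law | $k$ | $\Theta(t^{-2r})$, minimax |

**Literature review.** Under a moment condition, Zhang et al. (2020) proved that clipping has optimal rates in expectation. Sadiev et al. (2023) and Nguyen et al. (2023) obtained high-probability versions. These results treat all of the noise as potentially skewed and do not apply if it lacks a moment of order above one.

Nonlinear methods for symmetric noise go back to Polyak and Tsypkin (1979) and were developed by Jakovetić et al. (2023) and Armacki et al. (2023). Armacki et al. (2024) allow a non-symmetric mixture component and obtain convergence to a neighborhood of stationarity. Armacki et al. (2025) prove the non-convex rate $\widetilde{\mathcal O}(t^{-1/2})$ under exact symmetry. They handle asymmetric i.i.d. noise using either a noiseless reference gradient or a growing mini-batch; see also Vukovic and Jakovetic (2026). The preprint arXiv:2612.49485 shows that asymmetric noise can make certain minimax one-observation rules point uphill.

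The closest works are Puchkin et al. (2024) and Diakonikolas et al. (2023). The former split the noise *density* into a symmetric part with tail index at least one and an antisymmetric part with finite second moment, and use medians of means of growing batches. Their assumption differs from ours, which splits the noise *variable*. The latter study the sum of bounded-variance noise and an independent oblivious noise with an atom at zero. They do not assume symmetry, and their sample bounds are exponential in the inverse accuracy. Neither work determines the best rate for a given number of gradients per update.

We use several classical ideas. Symmetric noise does not affect the phase of a characteristic function, a fact exploited in deconvolution by Delaigle and Hall (2016). We combine it with Richardson extrapolation. Our lower bound uses the duality between linear estimators and tests between mixtures (Donoho and Liu, 1991; Polyanskiy and Wu, 2019), in a model whose nuisance parameters change between blocks, as in Neyman and Scott (1948). We localize the iterates in the manner of Gorbunov et al. (2020).

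**Contributions.**

- We construct a bounded nonlinearity of $k$ gradients whose bias at scale $M$ is $\mathcal O(M^{-\kappa})$, uniformly over the unknown noise law. It yields high-probability rates for non-convex and strongly convex costs (Theorems 1 and 2).
- We prove that no algorithm improves the strongly convex rate, whatever its memory (Theorem 3). The bounds match in time, confidence, dimension and noise scale, with no logarithmic gap.
- On an i.i.d. stream, we prove that no sequence of odd nonlinearities of $k$ gradients beats the exponent $r$ (Theorem 4). Each additional stored gradient raises $\kappa$ by exactly $2+\alpha$, until $\kappa$ reaches $\eta-1$.
- We prove that clipped SGD has exponent at most $\alpha/(2+\alpha)$, for all step-size and threshold schedules (Theorem 4).

**Paper organization.** Section 2 defines the method. Section 3 gives the upper bounds and the minimax lower bound. Section 4 compares nonlinearities, and Section 5 concludes. The lemmas are proved in the Appendix.

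**Notation.** The Euclidean norm is $\|\cdot\|$ and the all-ones vector is $\mathbf 1$. A map $\psi$ on $\mathbb R^k$ is odd if $\psi(-y)=-\psi(y)$. For a failure probability $\beta\in(0,1)$, we write $\Lambda=\log(e/\beta)$. Positive constants $c,C$, with or without subscripts, depend only on $k,\alpha,\eta$. Those without subscripts may change between occurrences.

## 2 Proposed Framework

In round $t=1,2,\dots$, the learner holds a model $\mathbf x_t$ and receives $k$ stochastic gradients

$$\mathbf y_{t,j}=\nabla f(\mathbf x_t)+\boldsymbol\zeta_{t,j},\qquad j=1,\dots,k.$$

The case $k=1$ is the protocol of Armacki et al. (2023).

We assign to the $j$-th gradient the two frequencies $\Omega_j=\{2j-1,\,4j-2\}$, with weights $w(2j-1)=4/3$ and $w(4j-2)=-1/3$. The sets $\Omega_j$ are disjoint. For $\omega\in\Omega=\Omega_1\times\dots\times\Omega_k$ and $y\in\mathbb R^k$, define

$$q_i(\omega)=\prod_{j\ne i}\frac{\omega_j^2}{\omega_j^2-\omega_i^2},\qquad H_\omega(y)=\sum_{i=1}^k q_i(\omega)\,\frac{\sin(\omega_iy_i)}{\omega_i}\prod_{j\ne i}\cos(\omega_jy_j).$$

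The nonlinearity at scale $M>0$ is

$$\Psi_M(y)=M\sum_{\omega\in\Omega}\Big(\prod_{j=1}^kw(\omega_j)\Big)H_\omega(y/M).\tag{3}$$

It is odd and bounded. For $k=1$, it is

$$\Psi_M(y)=\tfrac43M\sin(y/M)-\tfrac16M\sin(2y/M).$$

> **Algorithm 1: Trigonometric nonlinear SGD**
>
> **Require:** initial model $\mathbf x_1$, step-sizes $\gamma_t$, scales $M_t$.
>
> For $t=1,2,\dots$:
> 1. Receive $\mathbf y_{t,1},\dots,\mathbf y_{t,k}$.
> 2. For each coordinate $i$, set $[\mathbf G_t]_i=\Psi_{M_t}([\mathbf y_{t,1}]_i,\dots,[\mathbf y_{t,k}]_i)$.
> 3. Set $\mathbf x_{t+1}=\mathbf x_t-\gamma_t\mathbf G_t$.

Averaging over symmetric noise multiplies every term of $H_\omega$ by the *same* unknown factor, so cancellations between the terms survive. The $q_i$ are the Lagrange weights for extrapolating from $\omega_1^2,\dots,\omega_k^2$ to zero. They reduce the bias caused by skewness to order $M^{-2k}$. The weights $w$ then gain a factor $M^{-\alpha}$ for each gradient.

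## 3 Main Results

Subsection 3.1 states the assumptions and two lemmas. Subsections 3.2 and 3.3 treat non-convex and strongly convex costs.

### 3.1 Preliminaries

**Assumption 1.** The cost $f$ has an $L$-Lipschitz gradient, $f^\star=\inf f$ is finite, and $f(\mathbf x_1)-f^\star\le\Delta$.

**Assumption 2.** The cost $f$ is $\mu$-strongly convex.

Throughout, we fix $k\ge1$, $\sigma>0$, $\eta\in(1,\infty)$ and $\alpha\in[0,2)$ with $\alpha\le\eta$.

**Definition 1.** A law on $\mathbb R$ is *admissible* if it is the law of $\xi+z$, where $\xi$ and $z$ are independent, $z$ is symmetric, and

$$\mathbb E\xi=0,\qquad \mathbb E|\xi|^\eta\le\sigma^\eta,\qquad \mathbb E\min\{z^2/v^2,1\}\le\tfrac14(\sigma/v)^\alpha\quad\text{for all }v\ge\sigma.$$

**Assumption 3.** Conditionally on the past, $\boldsymbol\zeta_{t,1},\dots,\boldsymbol\zeta_{t,k}$ are i.i.d. and each coordinate has an admissible law.

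*Remark 1.* The law may depend on the round, the current model and the history. Coordinates may be arbitrarily dependent, and no density is required.

**Example 1.** Every symmetric $z$ satisfies the last condition with $\alpha=0$ and some $\sigma$, by dominated convergence. Integrable and Cauchy variables satisfy it with $\alpha=1$. A symmetric stable variable of index below two satisfies it with $\alpha$ equal to its index.

**Example 2.** The choice $\xi=0$ covers the noise of Armacki et al. (2023). The choice $z=0$ and $\alpha=\eta<2$ covers the usual moment condition, and (2) gives the familiar $r=(\eta-1)/\eta$.

For a scale $M$, define the bias and variance levels

$$b=\sigma(\sigma/M)^\kappa,\qquad V=\sigma^\alpha M^{2-\alpha}.$$

**Lemma 3.1.** *There are constants $c,C$ such that the following holds. Let $\zeta_1,\dots,\zeta_k$ be i.i.d. with an admissible law, let $M\ge C\sigma$, and let $|m|\le cM$. Then $G=\Psi_M(m+\zeta_1,\dots,m+\zeta_k)$ satisfies:*

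1. *$|G|\le CM$ and $\mathbb EG^2\le C(m^2+V)$;*
2. *$\mathbb EG=am+e$ for some $a\ge c$ and $|e|\le Cb$.*

Write $F_t=f(\mathbf x_t)-f^\star$.

**Lemma 3.2.** *There are constants $c_0,c_1,C$ such that the following holds under Assumptions 1 and 3. Run Algorithm 1 for $N$ rounds with constant parameters $\gamma$ and $M\ge C\sigma$. Suppose that $u\ge1$ and $B\ge F_1$ satisfy*

$$LB\le c_0V,\qquad \gamma Ndb^2+L\gamma^2d\,(NVu+M^2u^2)\le c_0B.\tag{4}$$

*Then, with probability at least $1-2e^{-u}$, for all $1\le s\le t\le N$,*

$$F_{t+1}+c_1\gamma\sum_{j=s}^t\|\nabla f(\mathbf x_j)\|^2\le F_s+B/8.\tag{5}$$

### 3.2 Non-convex Costs

**Theorem 1.** *Let Assumptions 1 and 3 hold, and put $\rho=2\kappa/(4\kappa+2-\alpha)$ and $n=T/\Lambda$. Suppose $n\ge C(d+L\Delta/\sigma^2)^{1/(1-2\rho)}$. Run Algorithm 1 with $M=\sigma n^{1/(4\kappa+2-\alpha)}$ and $\gamma=n^\rho/(LT)$. Then, with probability at least $1-\beta$,*

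$$\frac1T\sum_{t=1}^T\|\nabla f(\mathbf x_t)\|^2\le C(L\Delta+d\sigma^2)\Big(\frac{\log(e/\beta)}{T}\Big)^\rho.$$

*Remark 2.* For $\alpha=\eta<2$, the exponent is $2(\eta-1)/(3\eta-2)$, as in Nguyen et al. (2023). If the skewed part has three moments, then $\rho\ge2/5$ already for $k=1$, however heavy the symmetric part is. We do not claim that $\rho$ is optimal in general.

*Proof of Theorem 1.* We have $b^2=\sigma^2n^{-\rho}$ and $V=\sigma^2n^{1-2\rho}$. Since $\alpha\le\kappa+1$, we have $(M/\sigma)^\alpha\le n$, that is, $M^2\Lambda\le TV$. With $N=T$ and $u=\Lambda$, the left side of the second condition in (4) is therefore at most $3d\sigma^2/L$.

Take $B=\Delta+3d\sigma^2/(c_0L)$. The first condition in (4) follows from the lower bound on $n$. Now use (5) with $s=1$ and $t=T$, and divide by $c_1\gamma T$. The failure probability is $2e^{-\Lambda}\le\beta$. ∎

### 3.3 Strongly Convex Costs

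Here no horizon is needed. Divide the rounds into consecutive epochs $j=0,1,\dots$ of lengths $N_j=2^jN_0$, and let $n_j=N_j/\Lambda$. In epoch $j$, use

$$\gamma=\frac{5}{c_1\mu N_j},\qquad M=\sigma n_j^{1/(2\kappa+2-\alpha)}.\tag{6}$$

**Theorem 2.** *Let Assumptions 1–3 hold, and choose $N_0$ so that $n_0\ge C(dL^2/\mu^2+L\Delta/\sigma^2)^{1/(1-2r)}$. For every $t\ge1$, with probability at least $1-\beta$, Algorithm 1 with schedule (6) satisfies*

$$f(\mathbf x_t)-f^\star\le C\,\frac L\mu\cdot\frac{d\sigma^2}{\mu}\Big(\frac{\log(e/\beta)}t\Big)^{2r}+C\Delta\Big(\frac{N_0}t\Big)^2.$$

*Proof.* Let round $t$ lie in epoch $J$. For $0\le j\le J$, put

$$u_j=\Lambda+2+\min\{j,J-j\},\qquad B_j=4^{-j}\Delta+C_1\frac{Ld\sigma^2}{\mu^2}\,n_j^{-2r}\Big(\frac{u_j}\Lambda\Big)^2.$$

Then $\sum_j2e^{-u_j}\le\beta$. Also $B_{j+1}\ge B_j/4$, because $2r<1$ and $u_{j+1}/u_j\ge3/4$.

In epoch $j$, we have $b^2=V/n_j=\sigma^2n_j^{-2r}$. As before, $\alpha\le\kappa+1$ gives $M^2\Lambda\le N_jV$. So the second condition in (4) holds for $(N_j,u_j,B_j)$ if $C_1$ is large. Since $u_j/\Lambda\le3+j$, we have $LB_j\le L\Delta+Cd\sigma^2L^2/\mu^2$. Together with $V\ge\sigma^2n_0^{1-2r}$, this gives the first condition.

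Suppose that epoch $j$ starts with gap at most $B_j$ and that (5) holds in it. All gaps in the epoch are then at most $9B_j/8$. Strong convexity gives $\|\nabla f(\mathbf x_s)\|^2\ge2\mu F_s$. Applying (5) to the whole epoch yields $10\min_sF_s\le9B_j/8$, so some $F_s$ in the epoch is at most $B_j/8$. Applying (5) from that round onward shows that the next epoch starts with gap at most $B_j/4$.

We apply Lemma 3.2 conditionally in each epoch and use induction. With probability at least $1-\beta$, we get $F_t\le9B_J/8$. The claim follows from $N_J\ge t/2$ and $u_J\le3\Lambda$. ∎

We now show that this rate is optimal. The following lemma is the main step.

**Lemma 3.3.** *There are constants $c,C$ such that the following holds. Let $n\ge1$, $0<a\le c$ and $\delta=a\sigma n^{-r}$. There exist a symmetric law $Q_0$ and a family $\mathcal Q$ of laws on $\mathbb R$ such that:*

1. *each $Q\in\mathcal Q$ is an admissible law shifted by $\delta$, and $Q_0/3\le Q\le3Q_0$;*
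2. *for every odd $\psi\in L^2(Q_0^{\otimes k})$, some $Q\in\mathcal Q$ satisfies*

$$\int\psi\,dQ^{\otimes k}\le\chi\,\|\psi\|_{L^2(Q_0^{\otimes k})},\qquad\text{where }\chi=Ca/\sqrt n.$$

*If $\kappa=\eta-1$, the family $\mathcal Q$ consists of one law.*

**Theorem 3.** *Let $\beta\le1/8$, $T\ge\log(e/\beta)$, $d\ge1$ and $\mu>0$. Consider any randomized algorithm, with unlimited memory, that outputs $\widehat{\mathbf x}$ after $T$ rounds. There are a quadratic cost with Hessian $\mu I$ and noise satisfying Assumption 3 such that, with probability greater than $\beta$,*

$$f(\widehat{\mathbf x})-f^\star\ge c\,\frac{d\sigma^2}\mu\Big(\frac{\log(e/\beta)}T\Big)^{2r}.$$

*The noise is independent across rounds and does not depend on the queries. If $\eta-1\le k(2+\alpha)$, it is i.i.d.*

*Remark 3.* The leading term of Theorem 2 matches Theorem 3 up to a factor $CL/\mu$. For $k=1$, a rule that transforms one gradient and discards it is thus rate-optimal among all algorithms. Moments of the skewed part beyond order $3+\alpha$ do not improve its exponent.

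*Remark 4.* If the noise law is fixed, or depends only on the query point, the user may choose $k$. Any $k\ge(\eta-1)/(2+\alpha)$ gives $r=(\eta-1)/(2\eta-\alpha)$. By the last sentence of Theorem 3, this is the minimax exponent for such oracles, so a constant batch suffices.

*Proof of Theorem 3.* Apply Lemma 3.3 with $n=T/\Lambda$. Norms and inner products of functions are taken in $L^2(Q_0^{\otimes k})$. Let $\varphi_Q$ be the odd part of the density $dQ^{\otimes k}/dQ_0^{\otimes k}$. Let $\varphi$ be the element of least norm in the closed convex hull of $\{\varphi_Q:Q\in\mathcal Q\}$. For every $Q\in\mathcal Q$,

$$\|\varphi\|^2\le\langle\varphi,\varphi_Q\rangle=\int\varphi\,dQ^{\otimes k}.$$

Lemma 3.3 then gives $\|\varphi\|\le\chi$. Hence some finite mixture $R_+$ of the laws $Q^{\otimes k}$ has a density whose odd part has norm at most $2\chi$. This density is at least $3^{-k}$. Let $R_-$ be the image of $R_+$ under $y\mapsto-y$. If $a$ is a small enough constant,

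$$\int\Big(\frac{dR_-}{dR_+}\Big)^2dR_+\le1+16\cdot3^k\chi^2\le1+\frac{\Lambda}{5T}.\tag{7}$$

Consider the costs $f_\pm(\mathbf x)=\frac\mu2\|\mathbf x\|^2\pm\delta\langle\mathbf 1,\mathbf x\rangle$. Independently in each round, draw $Q_t$ from the mixing distribution of $R_+$, and then draw $Y_{t,1},\dots,Y_{t,k}$ i.i.d. from $Q_t$. The oracle returns $\mathbf y_{t,j}=\mu\mathbf x_t\pm Y_{t,j}\mathbf 1$. The output is then a function of the algorithm's random seed and of a sample from $R_\pm^{\otimes T}$.

Let $E$ be the event that $\widehat{\mathbf x}$ is closer to the minimizer of $f_-$ than to that of $f_+$. Under $f_+$ on $E$, and under $f_-$ on $E^c$, the gap is at least $d\delta^2/(2\mu)$. By Cauchy–Schwarz and (7),

$$\mathbb P_-(E)^2\le e^{\Lambda/5}\,\mathbb P_+(E).$$

So either $\mathbb P_-(E^c)\ge1/2>\beta$, or $\mathbb P_+(E)\ge e^{-\Lambda/5}/4>\beta$.

This failure probability is an average over $(Q_1,\dots,Q_T)$. It therefore exceeds $\beta$ for some fixed sequence of laws, and that sequence satisfies Assumption 3. ∎

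## 4 Analytical Study

When $\kappa<\eta-1$, Theorem 3 uses a noise law that changes over time. We now show that nonlinear SGD meets the same barrier on an i.i.d. stream, and that clipping falls short of it.

Let $d=1$ and $x_1=0$. We consider convex $\sigma$-Lipschitz costs with a minimizer in $[-1,1]$, under Assumption 3, where $\nabla f$ now denotes a subgradient. The general form of nonlinear SGD is

$$x_{t+1}=x_t-\psi_t(y_{t,1},\dots,y_{t,k}),\tag{8}$$

with deterministic odd Borel maps $\psi_t$ that absorb the step-sizes. This includes sign, clipping, symmetric quantization, medians and medians of means, with any tuning. For a fixed probability vector $(p_1,\dots,p_{T+1})$, define

$$\mathrm{Err}=\sum_tp_t\,\big(f(x_t)-f^\star\big).$$

This covers both the last-iterate gap and the average gap.

**Theorem 4.** *For $T\ge C$, the following hold.*

1. *Algorithm 1 with $M=\sigma T^{1/(2\kappa+2-\alpha)}$ and $\gamma=T^{r-1}/\sigma$ satisfies $\mathbb E\,\mathrm{Err}\le C\sigma T^{-r}$ for uniform weights on $1,\dots,T$.*
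2. *For every method (8) and all weights, there is an instance with $\mathbb P(\mathrm{Err}\ge c\sigma T^{-r})\ge c$. In this instance, the data and the symmetric noise are i.i.d. over the entire stream.*
3. *Let $k=1$ and $\psi_t(y)=\gamma_t\max\{-M_t,\min\{y,M_t\}\}$, with any $\gamma_t\ge0$ and $M_t>0$. For all weights, there is an instance with $|\xi|\le\sigma$ and $\mathbb E\,\mathrm{Err}\ge c\sigma T^{-\alpha/(2+\alpha)}$.*

*Remark 5.* The exponent $r$ is strictly increasing in $\kappa$ and equals $\alpha/(2+\alpha)$ at $\kappa=\alpha$. Hence clipping is polynomially suboptimal whenever $\eta>1+\alpha$. Also, on an i.i.d. stream, storing one more gradient strictly improves the best exponent as long as $k(2+\alpha)<\eta-1$. For large $\eta$, the exponents are:

| Symmetric part | Clipping | Best, $k=1$ | Best, $k=2$ | Best, general $k$ |
|---|---|---|---|---|
| arbitrary ($\alpha=0$) | $0$ | $1/3$ | $2/5$ | $k/(2k+1)$ |
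| $\alpha=1$ | at most $1/3$ | $3/7$ | $6/13$ | $3k/(6k+1)$ |

*Proof of Theorem 4.* **Part 1.** We have $\gamma b=\gamma^2V=1/T$ and $\sigma^2\le V$. Let $d_t$ be the distance from $x_t$ to a fixed minimizer in $[-1,1]$. Lemma 3.1 and convexity give

$$\mathbb Ed_{t+1}^2\le\mathbb Ed_t^2-c\gamma\,\mathbb EF_t+\frac CT(\mathbb Ed_t+1)\le\Big(1+\frac1T\Big)\mathbb Ed_t^2-c\gamma\,\mathbb EF_t+\frac CT.$$

Thus $\mathbb Ed_t^2\le C$ for $t\le T$. Summing over $t$ gives $\sum_{t\le T}\mathbb EF_t\le C/\gamma$, as required.

**A reduction for parts 2 and 3.** Take $f(x)=\delta|x-1|$. Let $s_t$ be the sign of $x_t-1$, with $s_t=1$ if $x_t=1$. The oracle returns $s_tg+z$, where $\mathbb Eg=\delta$ and $z$ is symmetric and independent of $g$. This corresponds to the sample loss $g|x-1|$, observed with symmetric noise.

Put $Y_t=s_t\cdot(y_{t,1},\dots,y_{t,k})$. By symmetry, the $Y_t$ are independent, and the entries of $Y_t$ are i.i.d. copies of that round's $g+z$. Oddness gives $|x_{t+1}-1|\ge|x_t-1|-\psi_t(Y_t)$. With $\phi_t=(\sum_{j>t}p_j)\psi_t$, we obtain

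$$\mathrm{Err}\ge\delta\,(1-S)_+,\qquad S=\sum_{t=1}^T\phi_t(Y_t).\tag{9}$$

**Part 2.** Apply Lemma 3.3 with $n=T$, and let $K=3^k$. We will find one $Q\in\mathcal Q$ such that $\mathbb P(S\le0)\ge c$ when $g+z\sim Q$ in all rounds. Let $h\ge0$ be the least number with

$$\sum_tQ_0^{\otimes k}(|\phi_t|>h)\le\frac1{2K}.$$

Under every $Q\in\mathcal Q$, with probability at least $1/2$, all $|\phi_t(Y_t)|$ are at most $h$. This settles the case $h=0$.

If $h>0$, minimality gives $\sum_tQ_0^{\otimes k}(|\phi_t|\ge h)\ge1/(2K)$. Let $\bar\phi_t$ be $\phi_t$ clipped to $[-h,h]$, and put

$$\bar S=\sum_t\bar\phi_t(Y_t),\qquad v^2=\sum_t\|\bar\phi_t\|^2_{L^2(Q_0^{\otimes k})}\ge\frac{h^2}{2K}.$$

The odd function $\sum_t\bar\phi_t$ has norm at most $\sqrt T\,v$. Lemma 3.3 therefore provides $Q$ under which $\mathbb E\bar S\le Cav$.

Each $\bar\phi_t$ is centered under $Q_0^{\otimes k}$, and $Q^{\otimes k}\ge Q_0^{\otimes k}/K$. So the variance $s^2$ of $\bar S$ satisfies $s^2\ge v^2/K\ge h^2/(2K^2)$. For $Z=(\bar S-\mathbb E\bar S)/s$, independence gives

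$$\mathbb EZ^4\le3+4h^2/s^2\le3+8K^2.$$

Put $c_2=(3+8K^2)^{-1/2}/4$. Hölder's inequality gives $\mathbb E|Z|\ge4c_2$, and hence

$$2c_2\le\mathbb E(-Z)_+\le c_2+\mathbb P(Z\le-c_2)^{1/2}.$$

Choose the constant $a$ so that $Ca\sqrt K\le c_2$. Then $\mathbb E\bar S\le c_2s$, and so $\mathbb P(\bar S\le0)\ge c_2^2$.

The events $\{\bar S\le0\}$ and $\{\phi_t(Y_t)\le h\text{ for all }t\}$ are both decreasing in the independent variables $\phi_t(Y_t)$. By Fact 2, their intersection has probability at least $c_2^2/2$. On it, $S\le\bar S\le0$, and (9) gives $\mathrm{Err}\ge\delta$.

**Part 3.** By scaling, take $\sigma=2$. Set

$$\delta=\tfrac1{24}T^{-\alpha/(2+\alpha)},\qquad\varepsilon=6\delta,\qquad A=2(4\varepsilon)^{-1/\alpha},$$

with $A=\infty$ if $\alpha=0$. Let $z^{(h)}$ equal $\pm h$ with probability $\varepsilon/2$ each, and zero otherwise. It satisfies Definition 1 for $0\le h\le A$. Let $g^*$ equal $2$ with probability $(1+\delta)/3$, and $-1$ otherwise. Then $\mathbb Eg^*=\delta$ and $|g^*-\delta|\le2$. We choose the law in round $t$ according to the threshold.

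- If $M_t\le1$, use $g=g^*$ and $z=0$. The clipped mean is $M_t(2\delta-1)/3<0$.
- If $1<M_t\le A+1$, use $g=g^*$ and $z=z^{(M_t-1)}$. Given $z=0$, the clipped mean is at most $\delta$. Given $z\ne0$, averaging over the sign of $z$ sends $g=-1$ to $-1$ and $g=2$ to at most $3/2$. The overall clipped mean is thus at most $\delta-\varepsilon/6=0$.
- If $M_t>A+1$, use $g=\delta$ and $z=z^{(A)}$. Clipping is then inactive.

By Jensen's inequality, deleting the rounds of the first two types from $S$ cannot increase $\mathbb E(1-S)_+$. If $\alpha=0$, no rounds remain and (9) finishes the proof.

Otherwise, the remaining sum has the form $\sum_{t\le T}\gamma_t'(\delta+z_t)$, with $\gamma_t'\ge0$ and $z_t$ i.i.d. copies of $z^{(A)}$. Let $\bar z$ be the average of the $z_t$. Averaging over permutations of the $z_t$ and applying Jensen's inequality again gives

$$\mathbb E(1-S)_+\ge\mathbb E\Big(1-(\delta+\bar z)\sum_t\gamma_t'\Big)_+\ge\mathbb P(\bar z\le-\delta).$$

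We have $\mathbb E\bar z^2=\varepsilon A^2/T=(24\delta)^2$. Since $\varepsilon T\ge1$ for $T\ge16$, we also have $\mathbb E\bar z^4\le4(\mathbb E\bar z^2)^2$. Symmetry and the Paley–Zygmund inequality give $\mathbb P(\bar z\le-\delta)\ge c$. ∎

## 5 Conclusion

We determined the minimax high-probability rate for strongly convex streaming optimization when only the heavy part of the noise is symmetric, and gave a nonlinearity that attains it. If the skewed part has three moments, then $r\ge1/3$ however heavy the symmetric part is. The same exponent measures the value of each stored gradient and separates the best nonlinearity from clipping.

Three questions remain open: a matching non-convex lower bound, the sharp dependence on the condition number, and adaptation to unknown $\sigma,\alpha,\eta$. We also made no attempt to control the growth of the constants with $k$.

## Appendix A: Introduction

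Appendix B lists three standard facts. Appendix C proves Lemmas 3.1–3.3.

## Appendix B: Useful Facts

**Fact 1** (Freedman, 1975). Let $X_1,\dots,X_N$ be martingale differences with $|X_t|\le h$, whose conditional variances sum to at most $v$ almost surely. With probability at least $1-2e^{-u}$, all partial sums have absolute value at most $\sqrt{2vu}+hu$.

**Fact 2** (Harris's inequality). If two events are coordinate-wise decreasing in the same finite family of independent real variables, then the probability of their intersection is at least the product of their probabilities.

**Fact 3.** Let a polynomial of degree at most $k$ be bounded in absolute value by $S$ on an interval of length $l$. Its derivative on that interval is bounded by $CS/l$. At distance $h$ from the interval, the polynomial is bounded by $CS(1+h/l)^k$. Both statements follow from Lagrange interpolation at $k+1$ equally spaced points.

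## Appendix C: Missing Proofs

### Proof of Lemma 3.1

By scaling, take $\sigma=1$. Write $\zeta_j=\xi_j+z_j$ as in Definition 1.

From (3), $|\Psi_M(y)|\le C\sum_j\min\{|y_j|,M\}$. Moreover, $\mathbb E\min\{\xi_j^2,M^2\}\le M^{2-\alpha}\mathbb E|\xi_j|^\alpha\le V$, and $\mathbb E\min\{z_j^2,M^2\}\le V$. This proves the first claim. We prove the second in three steps.

**Step 1: averaging over the symmetric noise.** Let $\widehat P(s)=\mathbb E\cos(sz_1)$. For $0<s\le1$,

$$0\le1-\widehat P(s)\le2\,\mathbb E\min\{s^2z_1^2,1\}\le s^\alpha/2.\tag{10}$$

We take $M\ge4k$, so that (10) applies to every $\omega_j/M$. By symmetry, $\mathbb E\sin(s(v+z_1))=\widehat P(s)\sin(sv)$, and the same holds for the cosine. Hence, for $v\in\mathbb R^k$,

$$\Phi(v):=\mathbb E\Psi_M(v_1+z_1,\dots,v_k+z_k)=M\sum_{\omega\in\Omega}\Big(\prod_jw(\omega_j)\widehat P(\omega_j/M)\Big)H_\omega(v/M).\tag{11}$$

With $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$, we have $\mathbb EG=\Gamma(m)$, where $\Gamma(m)=\mathbb E\Phi(m\mathbf 1+\boldsymbol\xi)$.

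**Step 2: the slope.** Since $\sum_iq_i(\omega)=1$, equations (10) and (11) give

$$\sum_i\partial_i\Phi(0)=\prod_{j=1}^k\Big[\tfrac43\widehat P\big(\tfrac{2j-1}M\big)-\tfrac13\widehat P\big(\tfrac{4j-2}M\big)\Big]\ge3^{-k}.$$

The second derivatives of $\Phi$ are bounded by $C/M$. Therefore

$$\Gamma'(m)\ge3^{-k}-C(|m|+1)/M\ge3^{-k}/2$$

in the stated range of $m$ and $M$. By the mean value theorem, it remains to show that $|\Gamma(0)|\le CM^{-\kappa}$.

**Step 3: the bias.** Expand each $H_\omega$ at zero through total degree $N=\lceil\kappa\rceil$. Its derivatives of orders $N$ and $N+1$ are bounded, and $N<\kappa+1\le N+1$. So the remainder at $v$ is at most

$$C\min\{\|v\|^N,\|v\|^{N+1}\}\le C\|v\|^{\kappa+1}.$$

Since $\kappa+1\le\eta$, the remainders contribute at most $CM^{-\kappa}$ to $|\Gamma(0)|$.

Only odd degrees $2n+1\le N$ occur in the expansion. Let $m_l=\mathbb E\xi_1^l$ for $l\le N$, and set $m_l=0$ for $l>N$. All these numbers lie in $[-1,1]$. Define

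$$\mathsf A(s)=\sum_{l\ge0}\frac{(-1)^lm_{2l+1}}{(2l+1)!}s^l,\qquad\mathsf B(s)=\sum_{l\ge0}\frac{(-1)^lm_{2l}}{(2l)!}s^l.$$

We have $\mathsf A(0)=0$ and $\mathsf B(0)=1$. Thus $\mathsf A/\mathsf B=\sum_{l\ge1}a_ls^l$ as a formal power series, with $|a_l|\le C$ for $l\le N$.

Put $s_j=\omega_j^2$, and let $E_l(s)$ be the homogeneous part of degree $l$ of $\prod_j\mathsf B(s_j)$. Consider the part of degree $2n+1$ in $v$ of

$$\frac{\sin(\omega_iv_i)}{\omega_i}\prod_{j\ne i}\cos(\omega_jv_j).$$

Because the $\xi_j$ are i.i.d., its expectation at $v=\boldsymbol\xi$ is the part of degree $n$ in $s$ of

$$\mathsf A(s_i)\prod_{j\ne i}\mathsf B(s_j)=\frac{\mathsf A(s_i)}{\mathsf B(s_i)}\prod_j\mathsf B(s_j).$$

The part of $H_\omega$ of degree $2n+1$ therefore has expectation

$$\sum_{l=1}^na_l\,E_{n-l}(s)\sum_{i=1}^kq_i(\omega)s_i^l.\tag{12}$$

The inner sum equals $I(0)$, where $I(x)$ is the polynomial of degree less than $k$ that interpolates $x^l$ at $s_1,\dots,s_k$. Division by the monic polynomial $\prod_j(x-s_j)$ gives

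$$x^l=R(x,s)\prod_j(x-s_j)+I(x),$$

where $R$ is a polynomial in $x$ and $s$. Setting $x=0$ and using $l\ge1$ shows that $I(0)$ is a polynomial multiple of $s_1\cdots s_k$. It is homogeneous of degree $l$, since the $q_i$ are homogeneous of degree zero.

Consequently, (12) is a linear combination, with bounded coefficients that do not depend on $\omega$, of monomials $\prod_js_j^{l_j}$ with $\sum_jl_j=n$ and *every* $l_j\ge1$. By (11), such a monomial contributes to $\Gamma(0)$ a bounded multiple of

$$\prod_{j=1}^kM^{-2l_j}\Big[\tfrac43\widehat P\big(\tfrac{2j-1}M\big)-\tfrac{4^{l_j}}3\widehat P\big(\tfrac{4j-2}M\big)\Big].$$

If $l_j=1$, the bracket is $\mathcal O(M^{-\alpha})$ by (10). If $l_j\ge2$, the bracket is bounded and $M^{-2l_j}\le M^{-2-\alpha}$. Each factor is thus $\mathcal O(M^{-2-\alpha})$. The product is $\mathcal O(M^{-k(2+\alpha)})$, which is $\mathcal O(M^{-\kappa})$. ∎

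### Proof of Lemma 3.2

Let $\tau$ be the first $t$ with $F_t>2B$, and let $\mathbb E_t$ denote expectation given the past at round $t$. For $t<\tau$, smoothness and (4) give

$$\|\nabla f(\mathbf x_t)\|^2\le2LF_t\le4LB\le4c_0V\le4c_0M^2.$$

For small $c_0$, Lemma 3.1 applies to each coordinate. Using Young's inequality for the last bound, we get

$$\|\mathbf G_t\|\le C\sqrt dM,\qquad\mathbb E_t\|\mathbf G_t\|^2\le CdV,\qquad\langle\nabla f(\mathbf x_t),\mathbb E_t\mathbf G_t\rangle\ge c_1\|\nabla f(\mathbf x_t)\|^2-Cdb^2.$$

By smoothness, $F_{t+1}-F_t\le X_t$, where $X_t=-\gamma\langle\nabla f(\mathbf x_t),\mathbf G_t\rangle+\frac{L\gamma^2}2\|\mathbf G_t\|^2$. For $t<\tau$,

$$\mathbb E_tX_t\le-c_1\gamma\|\nabla f(\mathbf x_t)\|^2+C\gamma db^2+CL\gamma^2dV.\tag{13}$$

Condition (4) implies $L\gamma\sqrt dM\le\sqrt{LB}$. Hence $|X_t|\le C\gamma\sqrt{LB}\,\|\mathbf G_t\|$ for $t<\tau$.

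Apply Fact 1 to the differences $X_t-\mathbb E_tX_t$, set to zero for $t\ge\tau$. With probability at least $1-2e^{-u}$, their sum over every interval of rounds has absolute value at most

$$C\gamma\sqrt{LBd}\,\big(\sqrt{NVu}+Mu\big)\le C\sqrt{c_0}\,B.$$

The positive terms in (13) sum to at most $Cc_0B$. For small $c_0$, this proves (5) for $s\le t\le\min\{N,\tau-1\}$. Taking $s=1$ gives $F_{t+1}\le9B/8$ in that range. Therefore $\tau>N+1$, and (5) holds throughout. ∎

### Proof of Lemma 3.3

Put $M=n^{1/(2\kappa+2-\alpha)}\ge1$ and $\varepsilon=M^{-\alpha}/16$. We construct laws with shift $\delta=aM^{-\kappa}=an^{-r}$ that are admissible at some constant scale $\sigma_0\ge1$. Multiplying all variables by $\sigma/\sigma_0$ and renaming $a$ then gives the lemma. Note that

$$\frac{\delta}{M\sqrt\varepsilon}=\frac{4a}{\sqrt n}.\tag{14}$$

Let $e_x$ denote the unit mass at $x$, and let $U(j)=2^{-|j|}/3$, a law on $\mathbb Z$ with variance $4$.

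**Case $\kappa=\eta-1$.** Let $U_M$ be the image of $U$ under multiplication by $M$, and let $p=\delta/M=aM^{-\eta}$. Define

$$Q_0=(1-\varepsilon)e_0+\varepsilon U_M,\qquad Q=\big((1-p)e_0+pe_M\big)*Q_0.$$

The first factor of $Q$ has mean $\delta$ and $\eta$-th moment $a\le1$. For $z\sim Q_0$,

$$\mathbb E\min\{z^2/v^2,1\}\le\varepsilon(2M/v)^\alpha\le v^{-\alpha}/4.$$

So $Q$ is an admissible law shifted by $\delta$, with $\sigma_0=2$.

We have $|Q-Q_0|\le p(e_0+e_M+\varepsilon U_M)$ and $Q_0(\{M\})=\varepsilon/6$. Since $\alpha\le\eta$, it follows that

$$\Big|\frac{dQ}{dQ_0}-1\Big|\le\frac{Cp}\varepsilon\le Ca,\qquad\int\Big(\frac{dQ}{dQ_0}-1\Big)^2dQ_0\le\frac{Cp^2}\varepsilon\le\frac{Ca^2}n.$$

The first bound gives property 1 for small $a$. By the second, the density of $Q^{\otimes k}$ is within $Ca/\sqrt n$ of $1$ in $L^2(Q_0^{\otimes k})$. An odd function has mean zero under $Q_0^{\otimes k}$, so property 2 follows from Cauchy–Schwarz.

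**Case $\kappa=k(2+\alpha)<\eta-1$.** We proceed in four steps.

**Step 1: the family.** On $\mathbb Z$, define the signed measures

$$D_1=(e_1-e_{-1})/2,\qquad D_2=e_1-2e_0+e_{-1}.$$

Let $W$ be the law with $W(j)$ proportional to $\exp(-|j|/M)$. Direct calculation gives

$$D_2*W=\lambda(W-e_0),\qquad|D_1*W|\le\frac2MW,\tag{15}$$

where $\lambda=2\cosh(1/M)-2\ge M^{-2}$. Taking second moments in the first identity shows that $W$ has variance $2/\lambda\le2M^2$.

For a signed measure $\nu$ on $\mathbb Z$, its *mass* is $\sum_j\nu(j)$ and its *mean* is $\sum_jj\nu(j)$. Put $\|\nu\|_*=\sup_j|\nu(j)|/U(j)$. Then $\|D_1\|_*=3$ and $\|D_2*\nu\|_*\le6\|\nu\|_*$. Let $\mathcal B$ be the set of $\nu$ with mass zero, mean zero and $\|\nu\|_*\le1/4$.

For $|m|\le1/12$, $\nu\in\mathcal B$ and $\theta\in[1,2]$, define

$$\pi_{m,\nu}=U+\nu+mD_1,\qquad P_\theta=(1-\theta\varepsilon)e_0+\theta\varepsilon W.$$

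The measure $\pi_{m,\nu}$ is a probability law with mean $m$ and lies between $U/2$ and $3U/2$. Its $\eta$-th central moment is therefore bounded by a constant. For $z\sim P_\theta$,

$$\mathbb E\min\{z^2/v^2,1\}\le2\varepsilon(2M^2/v^2)^{\alpha/2}\le v^{-\alpha}/4.$$

Set

$$Q_0=U*P_1,\qquad\mathcal Q=\{\pi_{\delta,\nu}*P_\theta:\ \nu\in\mathcal B,\ \theta\in[1,2]\}.$$

Since $\frac23P_1\le P_\theta\le2P_1$, every $\pi_{m,\nu}*P_\theta$ lies between $Q_0/3$ and $3Q_0$. This proves property 1.

For property 2, fix an odd $\psi$ of norm one. For signed measures $\pi$ with $\|\pi\|_*<\infty$ and $P$ in the span of $e_0$ and $W$, let

$$J(\pi,P)=\int\psi\,d(\pi*P)^{\otimes k}.$$

The integral exists because $|\pi*P|$ is bounded by a multiple of $Q_0$. Let $S$ be the supremum of $|J(\pi_{m,\nu},P_\theta)|$ over the above ranges of $m,\nu,\theta$. Let $S_0$ be the same supremum with $m=0$. Both are at most $3^k$.

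**Step 2: extrapolation to signed measures.** Let $\pi'$ have mass one, mean zero and $\|\pi'\|_*<\infty$. The function

$$(s,\theta)\mapsto J\big(U+s(\pi'-U),\,P_\theta\big)$$

is a polynomial of degree at most $k$ in each variable. It is bounded by $S_0$ for $|s|\le1/(4+4\|\pi'\|_*)$ and $\theta\in[1,2]$. At $s=1$ and $\theta=1/\varepsilon$, it equals $J(\pi',W)$. Applying Fact 3 in each variable gives

$$|J(\pi',W)|\le C\,(1+\|\pi'\|_*)^k\,\varepsilon^{-k}S_0.\tag{16}$$

**Step 3: moving the mean into the tail.** Fix $\pi=\pi_{m,\nu}$ and $\theta\in[1,2]$, and define

$$\pi'=\pi-\frac{1-\theta\varepsilon}{\lambda}\,D_2*\pi-mD_1.$$

The measure $D_2*\pi$ has mass and mean zero, while $D_1$ has mass zero and mean one. So $\pi'$ has mass one and mean zero, and $\|\pi'\|_*\le CM^2$. By (15),

$$\pi'*W=\pi*P_\theta-m\,D_1*W.\tag{17}$$

Since $Q_0\ge\varepsilon W/3$, the second bound in (15) shows that the density of $D_1*W$ with respect to $Q_0$ has $L^2(Q_0)$ norm at most

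$$h=\frac{\sqrt{12}}{M\sqrt\varepsilon}.$$

We have $h\le C$ because $\alpha<2$. The density of $\pi*P_\theta$ has norm at most $3$. Expanding the $k$-th tensor power of (17) and using Cauchy–Schwarz yields

$$|J(\pi,P_\theta)-J(\pi',W)|\le(3+h)^k-3^k\le Ch.$$

Combine this with (16), use $(M^2/\varepsilon)^k=16^kM^\kappa$, and take the supremum over $m,\nu,\theta$. The result is

$$S\le CM^\kappa S_0+Ch.\tag{18}$$

**Step 4: conclusion.** If $\int\psi\,dQ^{\otimes k}\le0$ for some $Q\in\mathcal Q$, we are done. Suppose instead that $J(\pi_{\delta,\nu},P_\theta)>0$ for all $\nu\in\mathcal B$ and $\theta\in[1,2]$. Fact 3, applied in the variable $m$, gives

$$|J(\pi_{\delta,\nu},P_\theta)-J(\pi_{0,\nu},P_\theta)|\le C\delta S.\tag{19}$$

Hence $J(\pi_{0,\nu},P_\theta)\ge-C\delta S$ for all $\nu$ and $\theta$. Reflecting $\nu$ about the origin preserves $\mathcal B$. It also changes the sign of $J(\pi_{0,\nu},P_\theta)$, because $\psi$ is odd and $U,P_\theta$ are symmetric. Therefore $S_0\le C\delta S$.

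Substituting into (18) gives $S\le CaS+Ch$. For small $a$, it follows that $S\le Ch$. Finally, $J(U,P_1)=0$ by symmetry. For $Q=\pi_{\delta,0}*P_1\in\mathcal Q$, equations (19) and (14) then give

$$\int\psi\,dQ^{\otimes k}\le C\delta h\le\frac{Ca}{\sqrt n}.$$

This proves property 2. ∎
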